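\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\val}{val}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp bounds for perfect learning\\ from unordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentiable perfect learning is known to be impossible when the number $p$ of examples exceeds the number of parameters of the network. We determine how far this can be improved in high dimension for algorithms which, like batch backpropagation, ignore the order of the examples. With $n\geq p\geq 3$ inputs, the number of hidden neurons required is $\Theta(n\log p)$ for the logistic function and tanh, and $\Theta(n\sqrt p)$ for sin. The lower bounds hold for continuous algorithms and are matched by real analytic ones.

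\medskip
\noindent\textbf{\textit{MSC Subject classification:}} 68T07, 68Q32, 55M20
\end{abstract}

\section{Introduction}

How many examples can a neural network learn perfectly, if the learned parameters must vary continuously with the data? Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{HOPRS22} idealize backpropagation as a \emph{perfect learning algorithm}, a map which sends each data set to a global minimizer of the quadratic error whenever there is one. For networks with $n$ inputs and $m$ hidden neurons with activation logistic, tanh or sin, they prove that no such map is differentiable once the number $p$ of examples exceeds the number $m(n+2)+1$ of parameters. We ask how far this bound can be lowered for algorithms that share one more feature with batch backpropagation: their output does not depend on the order in which the examples are listed.

We show that the relevant quantity is then the ratio $m/n$, rather than the product $mn$. Continuous order independent perfect learning is impossible as soon as
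\[
p\geq 3^{\lceil m/(n-1)\rceil},
\qquad\text{and for sin also as soon as}\qquad
p> 2(\lfloor m/n\rfloor+1)^2 .
\]
For instance, a network with $784$ inputs and $1000$ hidden neurons has $786001$ parameters, and nine examples are already too many. Our main work goes into the converse. We construct real analytic order independent algorithms which fit every data set exactly, with $O((n+p)\log p)$ logistic or tanh neurons, or with $O((n+p)\sqrt p)$ sine neurons. So for $n\geq p$ both lower bounds on $m$ are sharp up to absolute constants. In particular, the sigmoids and the sine, which obey the same bound in \cite{HOPRS22}, behave very differently.

\medskip

Exchanging examples is an old source of obstructions to interpolation. Two nodes in the plane can trade places without meeting, and this reverses the sign of an interpolation determinant. Hence no fixed system of $p\geq2$ continuous functions interpolates at all sets of $p$ nodes, an observation of Haar which was developed by Mairhuber \cite{M56}. A larger system that does so is called a $p$--regular map. Cohen and Handel \cite{CH78} and Chisholm \cite{C79} bounded its size from below by means of the space of unordered configurations. For $n$ a power of two, about $np$ functions are needed. The monograph \cite{BCCLZ21} treats general $n$ with test configurations named after the epicycles of Ptolemy. Our data sets, too, are assembled from rotating arms of very different lengths.

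Applied to the $m(n+2)+1$ partial derivatives of a network, these bounds ask for only about $p$ neurons, however large $n$ is. In the other direction, Amir, Gortler, Avni, Ravina and Dym \cite{AGARD23} show that $O(np)$ generic analytic neurons distinguish all signed measures with $p$ atoms. Fitting the output weights then gives an order independent perfect algorithm with $O(np)$ neurons. These are the best previous bounds known to us, and we close the gap between them for $n\geq p$.

Without continuity far fewer neurons are needed: about $p/2$ sigmoids for arbitrary inputs \cite{So92}, and about $2p/n$ for generic ones \cite{MT23}. The latter result, like \cite{MZ20}, rests on the full rank of the Jacobian of the network at generic or random data. We need a single network whose Jacobian has full rank at \emph{all} data simultaneously, and we obtain it from a transcendence theorem of Ax \cite{A71}. The use of the Borsuk--Ulam theorem against continuous parameter selection goes back to \cite{DHM89}; see \cite{KKV01} for the discontinuity of best network approximation in function spaces. Other borrowed ideas are credited where they occur.

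\section{An unfeasibility result for unordered data}

We follow the notation of \cite{HOPRS22}, with a linear output neuron. Given an activation function $g$, a parameter vector $\alpha=(v,s,w,t)\in\R^{m(n+2)+1}$ defines the network
\[
o_\alpha(X):=s+\sum_{1\leq k\leq m}v_k\,g(t_k+w_k\cdot X),\qquad X\in\R^n .
\]
Let $\mathcal U_p$ be the set of sequences $((\gamma_1,\zeta_1),\dots,(\gamma_p,\zeta_p))$ with distinct inputs $\gamma_i\in\R^n$ and labels $\zeta_i\in\R$. We abbreviate such a sequence by $(\gamma,\zeta)$ and put
\[
\theta_\gamma(\alpha):=(o_\alpha(\gamma_1),\dots,o_\alpha(\gamma_p)),\qquad
E(\alpha):=|\zeta-\theta_\gamma(\alpha)|^2 .
\]
We identify a learning algorithm with its specification, a map $\Pi:\mathcal U_p\to\R^{m(n+2)+1}$. It is \emph{perfect} if $\Pi(\gamma,\zeta)$ is a global minimizer of $E$ whenever $E$ has one. It is \emph{order independent} if it is invariant under permutations of the $p$ pairs $(\gamma_i,\zeta_i)$.

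The zero network has error $|\zeta|^2$. We first check that a continuous perfect algorithm must do better.

\begin{lemma}\label{beats zero}
Let $g$ be real analytic and not a polynomial, and let $\Pi$ be continuous and perfect. Then $E(\Pi(\gamma,\zeta))<|\zeta|^2$ whenever $\zeta\neq0$.
\end{lemma}

\begin{proof}
Fix $\gamma$. The image of $\theta_\gamma$ is the set of fixed points of the continuous map $\zeta\mapsto\theta_\gamma(\Pi(\gamma,\zeta))$, so it is closed. Hence $E$ has a global minimum for every $\zeta$, and $\Pi$ attains it. It remains to find $w\in\R^n$ and $t\in\R$ with $\sum_i\zeta_i g(t+w\cdot\gamma_i)\neq0$, since a suitable multiple of this neuron has error less than $|\zeta|^2$.

Choose $w$ so that the numbers $w\cdot\gamma_i$ are distinct, and suppose that $\sum_i\zeta_i g(t+\lambda w\cdot\gamma_i)=0$ for all $t,\lambda$. Differentiating $j$ times at $\lambda=0$ gives $g^{(j)}(t)\sum_i\zeta_i(w\cdot\gamma_i)^j=0$. No $g^{(j)}$ vanishes identically, so Vandermonde's determinant yields $\zeta=0$.
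\end{proof}

This proof also explains our choice of a linear output neuron. With a logistic or tanh output neuron the image of $\theta_\gamma$ is not closed even for $p=1$, and continuous perfect learning fails for a trivial reason.

We shall use the following standard form of the Borsuk--Ulam argument (compare \cite{R96}).

\begin{quote}
$(*)$ Let a finite group $G$ act freely and smoothly on a closed manifold $M$ of dimension $\mu$, and linearly on $\R^\mu$. Suppose that some smooth equivariant map $M\to\R^\mu$ has $0$ as a regular value and exactly one orbit of zeros. Then every continuous equivariant map $M\to\R^\mu$ has a zero.
\end{quote}

Indeed, these maps are the sections of a vector bundle of rank $\mu$ over $M/G$, and the number of zeros modulo $2$ is the same for all transversal sections.

In the next two lemmas $\Pi$ need not be perfect. The inputs constructed in their proofs have norm at most $2\cdot4^r$. If there are fewer than $p$ of them, we add fixed distinct inputs of larger norm with label $0$.

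\begin{lemma}\label{lower general}
Let $g$ be arbitrary, $p\geq3^r$ and $1\leq m\leq r(n-1)$. For every continuous order independent $\Pi$ there is $(\gamma,\zeta)\in\mathcal U_p$ with $E(\Pi(\gamma,\zeta))\geq|\zeta|^2>0$.
\end{lemma}

\begin{proof}
For $u=(u_1,\dots,u_r)\in M:=(S^{n-1})^r$ and $\nu\in\Z^r$ put
\begin{equation}\label{inputs}
\gamma_\nu:=\sum_{1\leq j\leq r}\nu_j4^ju_j .
\end{equation}
We use the $3^r$ inputs with $\nu\in\{-1,0,1\}^r$. They are distinct because $4^j>2\sum_{l<j}4^l$. Let $\zeta_\nu$ be the coefficient of $Y^\nu$ in $\prod_j(Y_j-2+Y_j^{-1})$. The group $G:=\{\pm1\}^r$ acts freely on $M$ by changing the signs of the $u_j$. This only permutes the examples. Therefore the weights $w_k(u)$ returned by $\Pi$ are continuous $G$--invariant functions of $u$.

Assign to each neuron $k$ an index $j(k)$, using each index at most $n-1$ times. The numbers $w_k(u)\cdot u_{j(k)}$, padded with zeros, define an equivariant map $M\to(\R^{n-1})^r$, where the $j$th sign acts on the $j$th factor. Deleting the last coordinate of each $u_j$ is another such map. Its zeros are regular and form one orbit. By $(*)$ there is $u$ with $w_k(u)\cdot u_{j(k)}=0$ for all $k$.

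For this $u$, the value of the $k$th neuron at $\gamma_\nu$ does not depend on $\nu_{j(k)}$, whereas the labels sum to zero as any one coordinate of $\nu$ varies. So every neuron, and the constant, is orthogonal to $\zeta$. For $\alpha=\Pi(\gamma,\zeta)$ we obtain $E(\alpha)=|\zeta|^2+|\theta_\gamma(\alpha)|^2$.
\end{proof}

For the sine, the product of $r$ factors can be replaced by a single square.

\begin{lemma}\label{lower sine}
Let $g=\sin$, $p\geq2r^2+1$ and $1\leq m<rn$. For every continuous order independent $\Pi$ there is $(\gamma,\zeta)\in\mathcal U_p$ with $E(\Pi(\gamma,\zeta))\geq|\zeta|^2>0$.
\end{lemma}

\begin{proof}
Let $M:=(S^{n-1})^r\times S^{r-1}$, a manifold of dimension $rn-1$. For $(u,\tau)\in M$ we use the $2r^2+1$ inputs \eqref{inputs} with $\sum_j|\nu_j|\in\{0,2\}$. They are distinct, because two such $\nu$ differ by at most $4$ in the $\ell^1$ norm and $4^j>3\cdot4^{j-1}$. Define the labels by
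\[
\sum_\nu\zeta_\nu Y^\nu=\Big(\sum_{1\leq j\leq r}\tau_j(Y_j-Y_j^{-1})\Big)^2 .
\]
Then $\zeta_0=-2$, and for all $w\in\R^n$
\begin{equation}\label{square}
\sum_\nu\zeta_\nu\exp(\sqrt{-1}\,w\cdot\gamma_\nu)=-4\,\phi(u,\tau,w)^2,
\end{equation}
where $\phi(u,\tau,w):=\sum_j\tau_j\sin(4^jw\cdot u_j)$.

Let $(\varepsilon,\delta)\in G:=\{\pm1\}^r\times\{\pm1\}$ act on $M$ by $u_j\mapsto\varepsilon_ju_j$, $\tau_j\mapsto\delta\varepsilon_j\tau_j$, and on $\R^{rn-1}$ by multiplication with $\delta$. The action on $M$ is free. It permutes the examples by $\nu\mapsto(\varepsilon_j\nu_j)_j$, so the returned weights $w_k(u,\tau)$ are invariant. The numbers $\phi(u,\tau,w_k(u,\tau))$, padded with zeros, thus define a continuous equivariant map $M\to\R^{rn-1}$.

For comparison, compose $(u,\tau)\mapsto(\tau_1u_1,\dots,\tau_ru_r)\in S^{rn-1}$ with the orthogonal projection along $(e_1,\dots,e_1)$, where $e_1\in\R^n$ is a unit vector. This map is equivariant and its zeros form one orbit. They are regular, since the first map is a local diffeomorphism where all $\tau_j\neq0$. By $(*)$ there is $(u,\tau)$ for which \eqref{square} vanishes at all the returned weights. It also vanishes at $w=0$. Hence every neuron and the constant are orthogonal to $\zeta$, and we conclude as before.
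\end{proof}

\section{A matching feasibility result}

We first reduce the construction of an algorithm to a rank condition. The device of starting from cancelling neurons and rescaling the output is known; see \cite{COB19,MT23}.

\begin{lemma}\label{algorithm}
Let $g$ be real analytic. Suppose that $o_{\alpha_0}$ is the zero function and that $J_\gamma:=d\theta_\gamma(\alpha_0)$ has rank $p$ for all sequences $\gamma$ of $p$ distinct inputs. Then there is a real analytic order independent $\Pi$ with $\theta_\gamma(\Pi(\gamma,\zeta))=\zeta$ on all of $\mathcal U_p$.
\end{lemma}

\begin{proof}
For $\eta\in\R^p$ put $\alpha(\gamma,\eta):=\alpha_0+J_\gamma^{T}(J_\gamma J_\gamma^{T})^{-1}\eta$ and $\psi_\gamma(\eta):=\theta_\gamma(\alpha(\gamma,\eta))$. Then $\psi_\gamma(0)=0$ and $d\psi_\gamma(0)=I$. A partition of unity gives a continuous function $0<\rho(\gamma)\leq1$ such that $\|d\psi_\gamma(\eta)-I\|\leq1/2$ for $|\eta|\leq\rho(\gamma)$. On an open subset of Euclidean space, a continuous function can be approximated by an analytic one within any positive continuous error \cite{W34}. So, after decreasing $\rho$, we may assume it analytic. Replacing it by the product of its values at all permutations of $\gamma$, we may also assume it symmetric.

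For $|\zeta'|<\rho(\gamma)/2$, the contraction principle gives a unique solution $\eta$ of $\psi_\gamma(\eta)=\zeta'$ with $|\eta|<\rho(\gamma)$. It is analytic in $(\gamma,\zeta')$ by the implicit function theorem. Take $\zeta':=\kappa\zeta$ with $\kappa:=\rho(\gamma)/(2\sqrt{1+|\zeta|^2})$, and obtain $\Pi(\gamma,\zeta)$ from $\alpha(\gamma,\eta)$ by dividing the entries $v$ and $s$ by $\kappa$. This network fits the data. A permutation of the examples permutes the rows of $J_\gamma$ and the entries of $\eta$ alike, and so leaves $\Pi(\gamma,\zeta)$ unchanged.
\end{proof}

The hidden weights of $\alpha_0$ will be generic. We use the following dimension count, a variant of the finite witness argument of \cite{AGARD23}. The dimension of a semianalytic set is the largest dimension of an analytic submanifold contained in it. ``Almost all'' refers to Lebesgue measure.

\begin{lemma}\label{generic}
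Let $Y\subset\R^b$ be an algebraic set and let $Z_1,\dots,Z_K\subset\R^b\times\R^e$ be semianalytic, with fibers $Z_k(\xi)\subset\R^e$. For almost all $(z_1,\dots,z_K)\in(\R^e)^K$ we have, simultaneously for all $\xi\in Y$,
\[
\sum_{k:\ z_k\in Z_k(\xi)}\codim Z_k(\xi)\leq\dim Y .
\]
\end{lemma}

\begin{proof}
Fix a set $I$ of indices and integers $h_k$, $k\in I$, whose sum exceeds $\dim Y$. Restrict all variables to a cube $[-B,B]^{b+Ke}$ with integer $B$. Our sets are then definable in the o--minimal structure $\R_{\rm an}$, where the dimension of a fiber is a definable function of the base point and the usual fiber dimension inequalities hold \cite{DM96}. Consider the tuples $(\xi,z_1,\dots,z_K)$ such that $\xi\in Y$ and, for every $k\in I$, the restricted fiber $Z_k(\xi)$ contains $z_k$ and has codimension at least $h_k$. They form a definable set of dimension at most $\dim Y+Ke-\sum h_k<Ke$. Its projection to $(\R^e)^K$ is a null set. There are countably many choices of $I$, $h_k$ and $B$.
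\end{proof}

In the applications $Y$ is built from the variety of $P\times e$ matrices of rank at most $d$, whose dimension is at most $d(P+e)$. The sets $Y$ and $Z_k$ will depend on discrete data, such as ranks and subsets of indices. We always apply Lemma \ref{generic} to all the finitely many choices at once.

To profit from this count, we must show that certain systems of exponential equations have solution sets of large codimension. The next lemma attaches to any analytic manifold a linear space which controls the relations among exponentials on it. Let $\sigma(y):=1/(1+\exp(-y))$ be the logistic function.

\begin{lemma}\label{valuation}
Let $\Sigma\subset\R^e$ be a connected analytic submanifold of codimension $h$. Let $A\subset\R^e$ be finite, let $F_1\subset\dots\subset F_r$ be linear subspaces of $\R^e$, and let $\omega\in\{1,\sqrt{-1}\}$. Write $x_a$ for the function $\exp(\omega\,a\cdot z)$ of $z\in\Sigma$. There is a linear subspace $N\subset\R^e$ with $\dim N\leq h$ and the following properties.
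\begin{enumerate}
\item[(a)] Functions $x_a$, $a\in A$, whose indices are pairwise incongruent modulo $N$ are linearly independent over $\C$.
\item[(b)] Let $\omega=1$ and $1\leq j\leq r$. If $\sum_{a\in A}c_a\sigma'(a\cdot z)=0$ on $\Sigma$, and $c_a=0$ for all $a\in(F_j+N)\setminus F_j$, then $\sum_{a\in A\cap F_j}c_a\sigma'(a\cdot z)=0$ on $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the fraction field of the complex valued analytic germs at a point of $\Sigma$. Ax's theorem \cite[Theorem 3]{A71} states that if such germs $y_1,\dots,y_\rho$ are $\Q$--linearly independent modulo constants, then the field $\C(y_1,\dots,y_\rho,\exp y_1,\dots,\exp y_\rho)$ has transcendence degree over $\C$ at least $\rho$ plus the rank of the Jacobian matrix of the $y_i$.

Let $\Lambda$ be the $\Q$--span of $A\cup\Q^e$. Let $\Lambda_0$ consist of those $a\in\Lambda$ for which $a\cdot z$ is constant on $\Sigma$, and let $e_0$ be the dimension of its real span. Put $\rho:=\dim_\Q\Lambda/\Lambda_0$, and let $\tau$ be the transcendence degree of $L:=\C(x_a:a\in\Lambda)$. Apply Ax's theorem to the functions $\omega\,a\cdot z$, where $a$ runs through a basis of $\Lambda$ modulo $\Lambda_0$. Their Jacobian has rank $e-h$, and they generate a field of transcendence degree at most $e-e_0$. Therefore $\tau+e-e_0\geq\rho+e-h$, that is,
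\begin{equation}\label{ax}
e_0+\rho-\tau\leq h .
\end{equation}

Put $L_j:=\C(x_a:a\in\Lambda\cap F_j)$. Choose successively a transcendence basis $x_{b_1},\dots,x_{b_\tau}$ of $L$ such that, for each $j$, an initial segment $b_1,\dots,b_{\tau_j}$ lies in $\Lambda\cap F_j$ and gives a transcendence basis of $L_j$. Order $\Q^\tau$ by the sign of the last nonzero coordinate. Let $\val$ be the monomial valuation of $\C(x_{b_1},\dots,x_{b_\tau})$ which is trivial on $\C$ and sends $x_{b_l}$ to the $l$th unit vector. Valuations extend to algebraic extensions, and the new values lie in the divisible hull of the old value group \cite[Chapter 3]{EP05}. So we may extend $\val$ to $L$ with values in $\Q^\tau$. The nonzero elements of $L_j$ then have values in $G_j:=\Q^{\tau_j}\times\{0\}$.

The map $\Lambda\to\Q^\tau$, $a\mapsto\val(x_a)$, is $\Q$--linear and surjective, and it vanishes on $\Lambda_0$. Let $N$ be the real span of its kernel. By \eqref{ax} we have $\dim N\leq e_0+(\rho-\tau)\leq h$. Elements with distinct valuations are linearly independent over $\C$, which proves (a).

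If $a\in A$ lies outside $F_j+N$, then $\val(x_a)\notin G_j$. For $\omega=1$, the element $\sigma'(a\cdot z)=x_a/(1+x_a)^2$ then has valuation $|\val(x_a)|$, which exceeds every element of $G_j$. In (b), the sum over $A\cap F_j$ is a linear combination of such elements. It also belongs to $L_j$, so it must be zero.
\end{proof}

Part (a) is enough to settle the case of the sine.

\begin{lemma}\label{upper sine}
Let $K>3(n+p)\sqrt p+p$ and $\omega=\sqrt{-1}$. For almost all $(w_1,\dots,w_K)\in(\R^n)^K$ the following holds. If $\gamma_1,\dots,\gamma_p\in\R^n$ are distinct and $c\in\R^p$ is nonzero, then
\[
\Phi(w):=\sum_{1\leq i\leq p}c_i\exp(\omega\,\gamma_i\cdot w)
\]
and its gradient do not both vanish at all of $w_1,\dots,w_K$.
\end{lemma}

\begin{proof}
The bound increases with $p$, so we may assume that all $c_i$ are nonzero. Dividing $\Phi$ by an exponential, we may also assume $\gamma_1=0$. Let $d$ be the dimension of the span of the $\gamma_i$. For a subspace $S\subset\R^n$ let $q(S)$ be the number of classes of the $\gamma_i$ modulo $S$. Choose $S$ minimizing $q(S)+\sqrt p\,\dim S$. Comparison with $0$ and with $S+N$ gives
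\begin{equation}\label{minimal}
\dim S\leq\sqrt p,\qquad q(S)-q(S+N)\leq\sqrt p\,\dim N
\end{equation}
for every subspace $N$. Split $\Phi=\sum_\beta\Phi_\beta$ according to the classes $\beta$ modulo $S$. Let $Z'$ be the set where some $\Phi_\beta$ vanishes, and let $Z$ be the set of common zeros of $\Phi$ and $\nabla\Phi$ outside $Z'$. We bound the number of $w_k$ in each of these sets.

The set $Z'$ has codimension at least $1$. Given the partition into classes, it depends only on $c$ and on the differences between each $\gamma_i$ and the first member of its class. These differences form a $p\times n$ matrix of rank at most $\sqrt p$. By Lemma \ref{generic}, at most $(n+p)\sqrt p+p$ of the $w_k$ lie in $Z'$.

Suppose that $Z$ is nonempty, and let $h\geq1$ be its codimension. Take a submanifold of $Z$ of codimension $h$ in $\R^n$ on which the orthogonal projection to $S$ has constant rank. A component of a fiber has the form $w_0+\Sigma$, where $w_0\in Z$ and $\Sigma$ has codimension at most $h$ in $S^\perp$. Let $\gamma_\beta$ be the projection of the class $\beta$ to $S^\perp$. The equations $\Phi=0$ and $\nabla\Phi=0$ give
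\[
\sum_\beta\ell(\gamma_\beta)\,\Phi_\beta(w_0)\exp(\omega\,\gamma_\beta\cdot z)=0\qquad(z\in\Sigma)
\]
for every affine function $\ell$ on $S^\perp$. No $\Phi_\beta(w_0)$ is zero. Hence these $q(S)$ exponentials satisfy at least $d-\dim S+1$ independent linear relations on $\Sigma$. On the other hand, by Lemma \ref{valuation}(a) applied in $S^\perp$, at least $q(S+N)$ of them are independent, for some $N$ of dimension at most $h$. Now \eqref{minimal} yields
\[
d+1\leq\dim S+h\sqrt p\leq2h\sqrt p .
\]
The pair $(\gamma,c)$ lies in a variety of dimension at most $d(n+p)+p\leq(d+1)(n+p)$. By Lemma \ref{generic}, at most $2(n+p)\sqrt p$ of the $w_k$ lie in $Z$. The two bounds add up to less than $K$.
\end{proof}

The logistic function does better because $\sigma'$ decays in both directions, which is what Lemma \ref{valuation}(b) expresses. To use this we need a chain of subspaces, chosen before $N$ is known, most of whose steps can be isolated by a linear form. The trade of dimension against the logarithm of the number of points is familiar from Sylvester--Gallai rank bounds \cite{SS13}.

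\begin{lemma}\label{chain}
Let $a_1,\dots,a_p\in\R^e$ span a space $V$ of dimension $D\geq1$. Put $r:=\lceil D/2\rceil$ and $h:=\lfloor D/(256\ln(p+1))\rfloor$. There are subspaces
\[
S_1\subset F_1\subset S_2\subset F_2\subset\dots\subset S_r\subset F_r\subset V,
\]
where each $F_j$ is spanned by $S_j$ and one $a_i\notin S_j$, with the following property. For every subspace $N\subset\R^e$ with $\dim N\leq h$, at least $3r/4$ of the indices $j$ admit a linear form which vanishes on $S_j$ and on all $a_i\in(F_j+N)\setminus F_j$, but not on $F_j$.
\end{lemma}

\begin{proof}
For $S\subset V$ let $\mathcal Q(S)$ be the set of subspaces $S+\R a$ with $a\in\{0,a_1,\dots,a_p\}$, and let $q(S)$ be its cardinality. Then $1\leq q(S)\leq p+1$, and $q$ does not increase when $S$ grows. Put $\lambda:=2\ln(p+1)/D$ and $F_0:=0$.

We build the chain at random. Given $F_{j-1}$, let $S_j$ minimize $\ln q(S)+\lambda\dim S$ among the subspaces $F_{j-1}\subset S\subset V$. Then choose $F_j$ uniformly from $\mathcal Q(S_j)\setminus\{S_j\}$. Minimality gives $\lambda(\dim S_j-\dim F_{j-1})\leq\ln q(F_{j-1})-\ln q(S_j)$. Summing these inequalities, we get $\dim S_j\leq j-1+D/2<D$ for $j\leq r$. So the choice of $F_j$ is always possible.

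Fix a subspace $N'$ spanned by at most $h$ of the $a_i$. By minimality again,
\[
q(S_j+N')\geq\exp(-\lambda h)\,q(S_j)\geq(1-\lambda h)\,q(S_j).
\]
Call $j$ \emph{good} if $F_j$ is alone in its fiber under the surjection $\mathcal Q(S_j)\to\mathcal Q(S_j+N')$, $F\mapsto F+N'$. At most $2\lambda h\,q(S_j)$ elements are not alone. Whatever the earlier choices were, $j$ therefore fails to be good with probability at most $4\lambda h\leq1/32$. The probability of at least $r/4$ failures is at most $2^r32^{-r/4}=2^{-r/4}$. The number of subspaces $N'$ is at most $(p+1)^h\leq\exp(r/128)<2^{r/4}$. Hence we can fix a chain which has at least $3r/4$ good indices for every $N'$.

Now let $N$ be arbitrary with $\dim N\leq h$. Start with $N':=0$. For $j=1,\dots,r$ in turn, as long as some $a_i\in F_j+N$ lies outside $F_j+N'$, adjoin it to $N'$. Write each adjoined vector as an element of the current $F_j$ plus an element of $N$. The latter elements are linearly independent, since at each step the earlier ones lie in $F_j+N'$ and the new one does not. So at most $h$ vectors are adjoined. In the end, $a_i\in F_j+N$ implies $a_i\in F_j+N'$ for all $i$ and $j$.

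Let $j$ be good for this $N'$. Then $F_j+N'\neq S_j+N'$, so some linear form vanishes on $S_j+N'$ but not on $F_j$. If it does not vanish at some $a_i\in F_j+N$, then $S_j+\R a_i+N'=F_j+N'$. Goodness forces $S_j+\R a_i=F_j$, and so $a_i\in F_j$.
\end{proof}

We say that $z\in\R^e$ \emph{doubles} a finite set $A\subset\R^e$ if the function $a\mapsto a\cdot z$ takes each of its values on $A$ at least twice. Sets doubled by many directions are the classical obstacle in ridge function interpolation \cite{BP93} and discrete tomography \cite{MPS08}. We need a bound on their size in high dimension. It is an inequality of discrete Brascamp--Lieb type (compare \cite{BCCT10}), which we prove directly.

\begin{lemma}\label{entropy}
Let $P\geq1$. For almost all $(z_1,\dots,z_K)\in(\R^e)^K$, every nonempty set $A\subset\R^e$ of at most $P$ points is doubled by at most $(e+P)\log_2P$ of the $z_k$.
\end{lemma}

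\begin{proof}
For a subspace $T$, let $N_k(T)$ be the span of those differences of elements of $A$ which lie in $T\cap z_k^\perp$. We claim that almost all $(z_1,\dots,z_K)$ satisfy
\begin{equation}\label{budget}
\sum_k\dim N_k(T)\leq(e+P)\dim T\qquad\text{for all $A$ and $T$.}
\end{equation}
Indeed, the orthogonal projections of the points of $A$ to $T$ are the rows of a matrix of rank at most $\dim T$. Each $N_k(T)$ is spanned by certain differences of these rows, and $z_k$ lies in its orthogonal complement. So \eqref{budget} follows from Lemma \ref{generic}.

Let $X$ be uniformly distributed on $A$, and let $f(T):=H(X\mid X\bmod T)$ be the conditional entropy in bits. The function $f$ is monotone, depends only on which differences of $A$ lie in $T$, and ranges from $f(0)=0$ to $f(\R^e)\leq\log_2P$. The pair $(X\bmod S,\,X\bmod T)$ determines $X\bmod(S\cap T)$, and each of its entries determines $X\bmod(S+T)$. So the submodularity of entropy gives
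\[
f(S)-f(S\cap T)\leq f(S+T)-f(T).
\]
Starting with $T_0:=0$, choose $T_j\supsetneq T_{j-1}$ so as to maximize
\[
\lambda_j:=\frac{f(T_j)-f(T_{j-1})}{\dim T_j-\dim T_{j-1}},
\]
until $T_l=\R^e$. Then $\lambda_1\geq\dots\geq\lambda_l\geq\lambda_{l+1}:=0$.

Fix $k$ and write $U_j:=N_k(T_j)$. We have $U_{j-1}\subset U_j\cap T_{j-1}$, and these two spaces contain the same differences of $A$. Hence
\[
f(U_j)-f(U_{j-1})\leq f(U_j+T_{j-1})-f(T_{j-1})\leq\lambda_j(\dim U_j-\dim U_{j-1}).
\]
Summation by parts gives $f(z_k^\perp)=f(U_l)\leq\sum_j(\lambda_j-\lambda_{j+1})\dim N_k(T_j)$. By \eqref{budget},
\[
\sum_kf(z_k^\perp)\leq(e+P)\sum_j(\lambda_j-\lambda_{j+1})\dim T_j=(e+P)f(\R^e).
\]
Finally, $f(z_k^\perp)\geq1$ whenever $z_k$ doubles $A$.
\end{proof}

\begin{lemma}\label{upper logistic}
Let $K\geq360(n+p)\log_2(2p)$. For almost all $(z_1,\dots,z_K)\in(\R^{n+1})^K$ the following holds. If $\gamma_1,\dots,\gamma_p\in\R^n$ are distinct, $a_i:=(\gamma_i,1)$, and $c\in\R^p$ is nonzero, then some $z_k$ is not a solution of
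\begin{equation}\label{system}
\sum_{1\leq i\leq p}c_i\,\sigma'(a_i\cdot z)\,a_i=0 .
\end{equation}
\end{lemma}

\begin{proof}
Again we may assume that all $c_i$ are nonzero. Take $D$, $r$, $h$ and the chain of Lemma \ref{chain}, and note that $h\leq r/4$. Put
\[
\beta_j:=\{i:a_i\in F_j\setminus S_j\},\qquad A_j:=\{\pm a_i:i\in\beta_j\}.
\]
These sets are nonempty, and the $2p$ vectors $\pm a_i$ are distinct. Let $Z$ be the set of solutions of \eqref{system} which double $A_j$ for fewer than $r/2$ indices $j$. We claim that $Z$ is empty or has codimension greater than $h$.

Otherwise $Z$ contains a connected analytic submanifold $\Sigma$ of codimension at most $h$. After shrinking $\Sigma$, we may assume that its orthogonal projection to each $S_j$ has constant rank. Fix $z_0\in\Sigma$. Let $N$ be given by Lemma \ref{valuation} for $\omega=1$, the vectors $a_i$ and the spaces $F_j$. For at least $3r/4$ indices $j$, Lemma \ref{chain} supplies a linear form $\ell$. Applying $\ell$ to \eqref{system} and using Lemma \ref{valuation}(b), we obtain
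\begin{equation}\label{isolated}
\sum_{i\in\beta_j}c_i\,\ell(a_i)\,\sigma'(a_i\cdot z)=0\qquad(z\in\Sigma),
\end{equation}
where every coefficient $c_i\ell(a_i)$ is nonzero.

The normal space $N_0$ of $\Sigma$ at $z_0$ has dimension at most $h$, so $N_0\cap F_j=N_0\cap S_j$ for all but at most $h$ indices $j$. At least $r/2$ indices satisfy both this equality and \eqref{isolated}. Let $j$ be one of them. Then some tangent vector of $\Sigma$ at $z_0$ is orthogonal to $S_j$ but not to $F_j$. By the constant rank theorem, it is tangent to a curve in $\Sigma$ on which $z-z_0$ stays orthogonal to $S_j$. Since $F_j/S_j$ is a line, we have $a_i\cdot z=a_i\cdot z_0+\ell(a_i)u$ on this curve for all $i\in\beta_j$, with $u$ running through an interval. Thus
\begin{equation}\label{line}
\sum_{i\in\beta_j}c_i\,\ell(a_i)\,\sigma'\big(\ell(a_i)u+a_i\cdot z_0\big)=0
\end{equation}
identically in $u$.

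The functions $\sigma'(bu+y)$ belonging to distinct real pairs $(b,y)$ with $b>0$ are linearly independent (compare \cite{Su92}). Indeed, a term of a relation with maximal $b$ has a pole at $u=(\pi\sqrt{-1}-y)/b$, and no other term does. As $\sigma'$ is even, \eqref{line} shows that for every $i\in\beta_j$ there is another $i'\in\beta_j$ with $a_i\cdot z_0=\pm a_{i'}\cdot z_0$. So $z_0$ doubles $A_j$ for at least $r/2$ indices $j$. This contradicts $z_0\in Z$ and proves the claim.

The pair $((a_i)_i,c)$ lies in a variety of dimension at most $D(n+1+p)+p\leq2D(n+p)$. For given $\beta_1,\dots,\beta_r$, the sets $Z$ form a semianalytic family. Since $h+1>D/(256\ln(p+1))$, Lemma \ref{generic} shows that the number of $z_k$ in $Z$ is at most
\[
512(n+p)\ln(p+1)\leq355(n+p)\log_2(2p).
\]
Every other solution of \eqref{system} doubles at least half of $A_1,\dots,A_r$. By Lemma \ref{entropy} and double counting, the number of such $z_k$ is at most
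\[
2(n+1+2p)\log_2(2p)\leq4(n+p)\log_2(2p).
\]
The two bounds add up to less than $K$.
\end{proof}

We can now put the two sections together.

\begin{theorem}\label{main}
Consider networks with $n$ inputs, $m\geq1$ hidden neurons with activation function $g$ and a linear output neuron, and data sets of length $p$.
\begin{enumerate}
\item[(i)] No continuous order independent perfect learning algorithm exists if
\begin{align*}
m&\leq(n-1)\lfloor\log_3p\rfloor &&\text{for $g$ logistic, $\tanh$ or $\sin$,}\\
m&<n\big\lfloor\sqrt{(p-1)/2}\big\rfloor &&\text{for $g=\sin$.}
\end{align*}
\item[(ii)] There is a real analytic order independent perfect learning algorithm, with error zero on every data set, if
\begin{align*}
m&\geq750\,(n+p)\log_2(2p) &&\text{for $g$ logistic or $\tanh$,}\\
m&\geq12\,(n+p)\sqrt p &&\text{for $g=\sin$.}
\end{align*}
\end{enumerate}
In particular, for $n\geq p\geq3$ the least number of hidden neurons that admits an order independent perfect learning algorithm is $\Theta(n\log p)$ for the logistic function and $\tanh$, and $\Theta(n\sqrt p)$ for $\sin$. This holds whether the algorithm is required to be continuous, continuously differentiable or real analytic.
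\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{beats zero}, \ref{lower general} and \ref{lower sine}. For (ii) we exhibit a parameter vector $\alpha_0$ as in Lemma \ref{algorithm}. We take $s=0$ and give unused neurons the output weight $0$.

For $g=\sigma$, let $K:=\lfloor m/2\rfloor$ and take $z_k=(w_k,t_k)$ from Lemma \ref{upper logistic}. Use each $z_k$ for two neurons, with output weights $1$ and $-1$. This network is the zero function. If $c\in\R^p$ is orthogonal to the image of $J_\gamma$, then the derivatives with respect to the hidden weights and thresholds show that every $z_k$ solves \eqref{system}. Hence $c=0$. The identity $\tanh y=2\sigma(2y)-1$ carries the resulting algorithm over to $\tanh$.

For $g=\sin$, let $K:=\lfloor m/3\rfloor>3(n+p)\sqrt p+p$ and take the $w_k$ from Lemma \ref{upper sine}. Use each $w_k$ for three neurons, with output weights $1$ and thresholds $0$, $2\pi/3$, $4\pi/3$. This network is again the zero function. The span of its partial derivatives contains $\cos(w_k\cdot X)$, $\sin(w_k\cdot X)$ and their products with each coordinate of $X$. If $c$ is orthogonal to the image of $J_\gamma$, then $\Phi$ and $\nabla\Phi$ vanish at every $w_k$. Hence $c=0$.
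\end{proof}

To compare with \cite{HOPRS22}, fix a large integer $\kappa$, take $m=\kappa n$ and let $n$ grow. The bound of \cite{HOPRS22} leaves room for about $\kappa n^2$ examples. By Theorem \ref{main}, the true maximum for order independent algorithms stays bounded. It is $2^{\Theta(\kappa)}$ for the logistic function and tanh, and $\Theta(\kappa^2)$ for sin.

Order independence cannot be dropped from (i). The linear map $X\mapsto(\gamma_1\cdot X,\dots,\gamma_p\cdot X)$ separates the inputs and depends analytically on the ordered data. Composing it with the algorithms of (ii) in dimension $p$ gives analytic perfect algorithms whose number of neurons does not depend on $n$.

Lemmas \ref{lower general} and \ref{lower sine} also apply to backpropagation itself. For our three activation functions, any fixed number of batch gradient steps from a fixed starting point, with prescribed step sizes and with or without momentum, defines a continuous order independent map. Below the stated widths, there is therefore a data set on which it does no better than the zero network. This is a worst case statement, and the data set depends on the starting point.

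\section{Outlook}

Our bounds do not match when $n$ is much smaller than $p$. Restricting the inputs to a line and applying \cite{HOPRS22} shows that a differentiable perfect algorithm always needs $m\geq(p-1)/3$. For differentiable algorithms and the logistic function or tanh, Theorem \ref{main}(ii) is therefore within a factor $O(\log p)$ of the truth for all $n$ and $p$. For the sine the gap is larger. We do not know whether $O(n\log p+p)$ and $O(n\sqrt p+p)$ neurons, respectively, always suffice.

The algorithms of Theorem \ref{main}(ii) are specifications in the sense of \cite{HOPRS22}, and we claim no bound on their running time or on the size of their weights. Lemma \ref{upper logistic} says that a random logistic network with $O((n+p)\log p)$ neurons almost surely has a Jacobian of full rank at all data sets of length $p$ at once. A quantitative version, bounding the least singular value in terms of the separation and the diameter of the inputs, would be the next step towards an efficient algorithm.

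\end{document}
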